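\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\absn}[1]{\|#1\|_{\mathrm{abs}}}

\title{Approximation Schemes for Sparse Eigenvector Problems\\ with Any Number of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse principal component analysis asks for $m$ orthonormal vectors, each with at most $k$ nonzeros and its own support, that explain as much variance as possible of a $p\times p$ positive semidefinite matrix. We give a randomized algorithm that runs in time polynomial in $p$ and $1/\epsilon$ and returns $m$ vectors whose span explains at least $1-\epsilon$ times the optimal variance. Each vector has $(k/\epsilon)^{O(\epsilon^{-2}\log k)}$ nonzeros, a bound that depends on neither $p$ nor $m$, and nothing further is assumed about the matrix. The same method recovers a column-sparse principal subspace under a perturbation that is small only on sparse vectors, with no initial guess. A second algorithm, polynomial for fixed $k$, attains the same variance when $m\le\epsilon p/20$ with loadings that are nearly orthonormal in spectral norm and have $k^{O(1)}\log(2m)$ nonzeros at fixed accuracy. Both algorithms round a convex relaxation by probabilistic truncation and determinantal sampling.
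\end{abstract}

\section{Introduction}
When several leading eigenvectors are used to interpret data, each one is expected to pick out its own small group of variables. Given a positive semidefinite matrix $A\in\R^{p\times p}$, this leads to the column-sparse problem
\begin{equation}\label{eq:opt}
\OPT=\max_{Q^TQ=I_m}\Tr(Q^TAQ)\quad\text{subject to }\|q_i\|_0\le k,\ i=1,\dots,m.
\end{equation}
Often $A=\bar A+E$, and the object of interest is the leading invariant subspace of the unknown matrix $\bar A$. Already for $m=1$ it is NP-hard to approximate \eqref{eq:opt} within some constant factor~\cite{CPR}. An efficient algorithm that reaches $(1-\epsilon)\OPT$ must therefore be allowed more than $k$ nonzeros. The question is whether the additional nonzeros can be bounded independently of the dimension and of the number of components.

Liu and Aravkin~\cite{LA} approach the problem with two block versions of the truncated power method~\cite{YZ}; see also~\cite{Ma}. Their algorithm TOrth returns the orthonormal factor of a column-sparse matrix, and TOrthT returns a column-sparse matrix that is meant to be nearly orthonormal. Their analysis describes the progress of one iteration and gives no guarantee for \eqref{eq:opt}. They close with three open problems: keeping orthogonality together with sparsity, choosing the initialization, and using probabilistic truncation to avoid truncation error. We show that both output formats admit near-optimal worst-case guarantees without any initialization, and that probabilistic truncation is a means of obtaining them.

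For one component, Iakovidis and Pensia~\cite{IP} recently showed that any fixed accuracy is attainable in polynomial time with $k^{O(\log k)}$ nonzeros. The usual way to pass to several components is deflation, for which Kumar, Sarkar, Tian and Zhang~\cite{KSTZ} identify a barrier. The approximation schemes known to us for several components fix both $m$ and the rank of $A$. This is the setting of Asteris et al.~\cite{APKD} for disjoint supports and of Del Pia and Zhou~\cite{DZ} for overlapping ones. For general matrices, Cory-Wright and Pauphilet~\cite{CP} give relaxations and instance-specific bounds.

A different route is to let all components share one support. For example, Magdon-Ismail and Boutsidis~\cite{MB} obtain near-optimal reconstruction error with $O(m/\epsilon)$ variables. A shared support has size at least $m$, so this route cannot give sparsity independent of $m$.

{\bf Contributions.}
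Our main result, Theorem~\ref{thm:main}, is a polynomial-time approximation scheme for \eqref{eq:opt} with enlarged sparsity. It applies to every $A$, $m$ and $k$, and its output has the format of TOrth. It is a reduction from $m$ components to one component that loses an $\epsilon$ fraction of the variance and, for fixed $\epsilon$, a polynomial factor in $k$ in the sparsity. Corollary~\ref{cor:recovery} deduces global subspace recovery in the perturbation model of~\cite{YZ,LA}. Theorem~\ref{thm:orth} gives a scheme with the output format of TOrthT, in which the orthogonality defect can be made as small as desired.

\vspace{0.2cm}
\textbf{Notation:} Throughout, $A\neq0$, $2\le k\le p$ and $0<\epsilon<1$. A vector is $k$-sparse if $\|x\|_0\le k$, and $\lambda_{\max}(M,k)$ is the maximum of $x^TMx$ over $k$-sparse unit vectors. We write $\Pi_V$ for the orthogonal projector onto the column span of $V$, and $R_+$ for the positive semidefinite part of a symmetric matrix $R$. The matrix of absolute values of the entries of $W$ is $|W|$, and $\absn{W}=\|\,|W|\,\|_2$. The all-ones vector is $\one$. Constants in $O(\cdot)$ are absolute.

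\section{Methodology}\label{sec:method}
We measure a loading matrix $V$ by $\Tr(A\Pi_V)$. After division by $\Tr A$ this is the cumulative percentage of explained variance used in~\cite{SH,LA}. It equals $\Tr(Q^TAQ)$ for $Q=\mathbf{qr}(V)$. Our framework has four steps.
\begin{enumerate}
\item Relax: compute a fractional projector $X$, and a matrix $F$ with many sparse columns such that $FF^T$ is only slightly larger than $X$.
\item Filter: multiply $F$ by a polynomial in $X$.
\item Truncate: sparsify each column at random and without bias.
\item Select: draw at most $m$ columns from a determinantal distribution.
\end{enumerate}
The filter is designed so that the projector onto the selected columns is, in expectation, at least nearly $X$. We fix the parameters
\begin{equation}\label{eq:params}
\eta=\epsilon/7,\qquad \delta=\eta^2/2,\qquad \tau=\delta^2/2,\qquad d=\lceil\eta^{-1}\log(2/\eta)\rceil .
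\end{equation}

\textbf{Relaxation.} We use the following convex subset of the Fantope~\cite{VCLR}:
\[
\mathcal X=\bigl\{X=X^T:\ 0\preceq X\preceq I,\ \Tr X=m,\ \absn{X}\le k,\ \|\,|X|\one\|_2\le k\sqrt m\bigr\}.
\]
Sparse vectors come from a \emph{$(K_0,\tau)$-oracle}. This is a procedure that takes $M\succeq0$ and returns a $K_0$-sparse unit vector $x$ with $x^TMx\ge(1-\tau)\lambda_{\max}(M,k)$. We assume $K_0\ge k$.

\begin{algorithm}[ht]
\caption{Relaxation}\label{alg:relax}
\begin{algorithmic}
\STATE Input: $A$, $m$, $k$, and a $(K_0,\tau)$-oracle
\STATE Output: $X\in\mathcal X$ and a matrix $F$ with $K_0$-sparse columns
\FOR{$v=\Tr A,\ (1-\delta)\Tr A,\ (1-\delta)^2\Tr A,\ \dots$}
\STATE Let $\mathcal X_v=\{X\in\mathcal X:\Tr(AX)\ge v\}$. If it is empty, go to the next $v$. Set $R_0=0$.
\FOR{$t=1,\dots,T=\lceil 9p^2/\delta^4\rceil$}
\STATE Set $M_t=(R_{t-1})_+$, and let $X_t$ minimize $\Tr(M_tX)$ over $\mathcal X_v$.
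\STATE Let $x_t$ be the oracle's answer for $M_t$, and set $Z_t=(1+\delta^2)m\,x_tx_t^T$.
\STATE Set $R_t=R_{t-1}+X_t-Z_t$.
\ENDFOR
\STATE Set $X=\frac1T\sum_tX_t$ and $Z=\frac1T\sum_tZ_t+\frac{\delta^2m}{p}I$. If $X\preceq Z$, leave the loop.
\ENDFOR
\STATE Let $D$ be the diagonal projector onto $\{i:Z_{ii}>2\}$.
\STATE Form $F$ from multiples of the vectors $(I-D)x_t$ and of coordinate vectors, so that
\STATE \qquad $FF^T=(1+\delta)(I-D)Z(I-D)+(1+1/\delta)D$.
\end{algorithmic}
\end{algorithm}

\textbf{Filter.} Let $s_d(y)=\sum_{j=0}^d\binom{2j}{j}4^{-j}y^j$ be the Taylor polynomial of $(1-y)^{-1/2}$.

\textbf{Probabilistic truncation.} We use systematic sampling~\cite{Madow}; unbiased compression of this kind also underlies the randomized iterations of~\cite{LW}. For $g\neq0$ and an integer level $K_1$, put $c_i=K_1\sum_{l\le i}|g_l|/\|g\|_1$. Draw $u$ uniformly from $[0,1)$ and set
\begin{equation}\label{eq:trunc}
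\hat g_i=\operatorname{sign}(g_i)\,\frac{\|g\|_1}{K_1}\bigl(\lfloor c_i+u\rfloor-\lfloor c_{i-1}+u\rfloor\bigr).
\end{equation}
The vector $\hat g$ takes at most $p$ values, which can be listed with their probabilities.

\textbf{Selection.} For a matrix $\Gamma$, let $\Gamma_S$ consist of the columns indexed by $S$. The determinantal distribution $\mathrm{DPP}(\Gamma)$ gives each set $S$ probability proportional to $\det(\Gamma_S^T\Gamma_S)$, the empty set having weight one.

\begin{algorithm}[ht]
\caption{Rounding by Probabilistic Truncation}\label{alg:round}
\begin{algorithmic}
\STATE Input: $X$ and $F$ from Algorithm~\ref{alg:relax}, and an objective matrix $C\succeq0$
\STATE Output: a column-sparse matrix $V\in\R^{p\times m}$ of rank $m$, and $Q=\mathbf{qr}(V)$
\STATE Parameters: $K_1=\lceil 20K_0k^{2d}/(\delta\eta)\rceil$ and $\nu=\lceil 2/(\eta^3m)\rceil$
\STATE Set $Y=(1-3\eta)X$ and $G=\sqrt{1-3\eta}\;s_d(Y)F$.
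\STATE Form $\Gamma$: for each nonzero column $g$ of $G$ and each value $h$ of $\hat g$, include $\sqrt{\Pr(\hat g=h)}\,h$.
\FOR{$\lceil25p/\eta\rceil$ trials}
\STATE Draw $S_1,\dots,S_\nu$ independently from $\mathrm{DPP}(\Gamma)$. Discard the trial if $\sum_j|S_j|>\nu m$.
\IF{$\nu=1$}
\STATE Let $V$ be $\Gamma_{S_1}$, completed to rank $m$ with coordinate vectors.
\ELSE
\STATE Let $J$ be the union of the supports of the drawn columns, enlarged to size $m$ if smaller.
\STATE Let $V$ hold $m$ leading eigenvectors of the principal submatrix $C_{JJ}$, extended by zeros.
\ENDIF
\ENDFOR
\STATE Return the $V$ with the largest $\Tr(C\Pi_V)$.
\end{algorithmic}
\end{algorithm}

\textbf{Complexity Analysis.}
We count operations on real numbers, and treat eigendecompositions and explicitly given semidefinite programs as polynomial-time primitives. Optimizing over $\mathcal X_v$ is such a program, after introducing a matrix variable that bounds $|X|$ entrywise. Lemma~\ref{lem:relax} shows that Algorithm~\ref{alg:relax} tries $O(\delta^{-1}\log p)$ values of $v$. The matrix $\Gamma$ has at most $p(T+p)$ columns, and a determinantal sample can be drawn in polynomial time~\cite{HKPV}. The number of operations and of oracle calls is thus polynomial in $p$ and $1/\epsilon$, with an exponent that does not depend on $m$ or $k$.

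\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries}
Coordinate vectors are feasible in \eqref{eq:opt}, so
\begin{equation}\label{eq:range}
\Tr A/p\le\max_iA_{ii}\le\OPT\le\Tr A .
\end{equation}
The norm $\absn{\cdot}$ is submultiplicative and does not increase on passing to a submatrix. If $W$ has $K$-sparse columns, the Cauchy--Schwarz inequality in each column gives
\begin{equation}\label{eq:cs}
\bigl\||W|^Ty\bigr\|_2^2\le K\sum_i(WW^T)_{ii}\,y_i^2\qquad\text{for all }y.
\end{equation}

The Taylor coefficients of $(1-y)^{-1/2}$ are positive and decrease from $1$. The tail after degree $d$ is therefore at most $y^{d+1}(1-y)^{-1/2}$. For $\theta,\alpha\in(0,1)$ it follows that
\begin{equation}\label{eq:poly}
1-\alpha\le(1-y)s_d(y)^2\le1\qquad\text{if }0\le y\le1-\theta\text{ and }d\ge\theta^{-1}\log(2/\alpha).
\end{equation}

For $B\succeq0$ define $\kappa(B)=B(I+B)^{-1}=I-(I+B)^{-1}$. If $N\succeq0$, then
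\begin{equation}\label{eq:mono}
\kappa(B+N)\succeq\kappa(B),\qquad \Tr\kappa(B+N)\le\Tr\kappa(B)+\Tr N .
\end{equation}
The first inequality holds because inversion reverses the semidefinite order. The second holds because the derivative of $\Tr\kappa(B+tN)$ is $\Tr((I+B+tN)^{-2}N)\le\Tr N$. Finally, for $d=\lceil\eta^{-1}\log(2/\eta)\rceil$,
\begin{equation}\label{eq:invert}
(1-\eta)Y\preceq\kappa\bigl(Ys_d(Y)^2\bigr)\preceq Y\qquad\text{if }0\preceq Y\preceq(1-\eta)I .
\end{equation}
Indeed, by \eqref{eq:poly} each eigenvalue $y$ has $ys_d(y)^2=cy/(1-y)$ with $1-\eta\le c\le1$, and $\kappa$ maps this number to $cy/(1-y+cy)\in[cy,y]$.

\subsection{Approximation Analysis}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $A\succeq0$, $m$, $k$ and $\epsilon$, runs in time polynomial in $p$ and $1/\epsilon$ and with probability at least $0.99$ returns $V\in\R^{p\times m}$ of rank $m$ such that
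\[
\|v_i\|_0\le K=(k/\epsilon)^{O(\epsilon^{-2}\log k)}\quad\text{for all }i,\qquad
\Tr(Q^TAQ)\ge(1-\epsilon)\OPT\quad\text{for }Q=\mathbf{qr}(V).
\]
More generally, Algorithms~\ref{alg:relax} and~\ref{alg:round} with $C=A$ and any $(K_0,\tau)$-oracle achieve this variance with $K=K_0\,k^{O(\epsilon^{-1}\log(2/\epsilon))}$.
\end{theorem}

\begin{remark}
One might ask why the relaxation keeps two matrices instead of requiring $FF^T\preceq I$. That constraint would make the matrices sent to the oracle indefinite, whereas $X\preceq FF^T$ keeps them positive semidefinite. The cost is that $FF^T$ may have large eigenvalues, on which a polynomial filter would blow up. For this reason the filter is a polynomial in $X$, and the excess $FF^T-X$ enters the count of columns only through its trace.
\end{remark}

The proof uses five lemmas. Lemma~\ref{lem:oracle} supplies the oracle, and Lemma~\ref{lem:relax} analyzes the relaxation. Lemmas~\ref{lem:trunc} and~\ref{lem:dpp} describe truncation and selection, and Lemma~\ref{lem:round} combines them.

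The first lemma is the support search of Iakovidis and Pensia~\cite{IP}. The Appendix proves it with the dependence on $\tau$ that we need.

\begin{lemma}\label{lem:oracle}
For every $\tau\in(0,1)$ there is a $(K_0,\tau)$-oracle with $K_0=(k/\tau)^{O(\tau^{-1/2}\log k)}$ whose running time is polynomial in $p$.
\end{lemma}

\begin{lemma}\label{lem:relax}
Algorithm~\ref{alg:relax} stops after $O(\delta^{-1}\log p)$ values of $v$. Its output satisfies $X\in\mathcal X$ and
\[
\Tr(AX)\ge(1-\delta)\OPT,\qquad X\preceq FF^T,\qquad \Tr(FF^T)\le(1+4\delta)m,\qquad \max_i(FF^T)_{ii}\le2/\delta .
\]
\end{lemma}

\begin{proof}
Let $Q_*$ be optimal in \eqref{eq:opt} and put $X_*=Q_*Q_*^T$. By \eqref{eq:cs}, $\absn{Q_*}^2\le k$ and $\|\,|Q_*|^T\one\|_2^2\le km$. Since $|X_*|\le|Q_*||Q_*|^T$ entrywise, $X_*\in\mathcal X$.

We claim that the test $X\preceq Z$ succeeds whenever $v\le\OPT$. The argument is that of Blackwell's approachability theorem~\cite{Blackwell}. For such $v$ we have $X_*\in\mathcal X_v$. As $(1+\delta^2)(1-\tau)\ge1$,
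\[
\Tr(M_tX_t)\le\Tr(M_tX_*)\le m\,\lambda_{\max}(M_t,k)\le\Tr(M_tZ_t).
\]
The number $\|R_+\|_F$ is the distance from $R$ to the cone of negative semidefinite matrices, and $R_{t-1}-M_t$ lies in that cone. Using $\|X_t-Z_t\|_F\le3m$, we get
\[
\|(R_t)_+\|_F^2\le\|M_t+X_t-Z_t\|_F^2\le\|(R_{t-1})_+\|_F^2+9m^2 .
\]
Hence $R_T/T\preceq(3m/\sqrt T)I\preceq(\delta^2m/p)I$, which is the claim. The algorithm therefore stops at some $v\ge(1-\delta)\OPT$, and \eqref{eq:range} bounds the number of values tried. By convexity, $X\in\mathcal X_v$.

At termination, $Z-X$ is positive semidefinite with trace $2\delta^2m$. Since $X_{ii}\le1$, this gives $\Tr D\le2\delta^2m$. The inequality $\|a+b\|^2\le(1+\delta)\|a\|^2+(1+1/\delta)\|b\|^2$ shows that
\[
X\preceq(1+\delta)(I-D)X(I-D)+(1+1/\delta)DXD\preceq FF^T .
\]
Moreover, $\Tr(FF^T)\le(1+\delta)(1+2\delta^2)m+2\delta(1+\delta)m\le(1+4\delta)m$. Each diagonal entry of $FF^T$ is at most $\max\{2(1+\delta),1+1/\delta\}\le2/\delta$.
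\end{proof}

Deterministic truncation can remove the very direction that carries the variance. Probabilistic truncation only adds a positive semidefinite term to the second moment.

\begin{lemma}\label{lem:trunc}
The vector $\hat g$ in \eqref{eq:trunc} is $K_1$-sparse, and $\E\,\hat g\hat g^T-gg^T$ is positive semidefinite with trace at most $\|g\|_1^2/K_1$.
\end{lemma}

\begin{proof}
The integers $n_i=\lfloor c_i+u\rfloor-\lfloor c_{i-1}+u\rfloor$ are nonnegative and sum to $K_1$. Each $n_i$ has mean $c_i-c_{i-1}$ and equals the floor or the ceiling of that mean. Its variance is therefore at most its mean. It follows that $\E\hat g=g$ and that the covariance matrix of $\hat g$ has trace at most $(\|g\|_1/K_1)^2K_1$.
\end{proof}

The next lemma starts from a known formula for the expected projector of a determinantal sample~\cite{DKM}. We add that oversized samples can be discarded at a small relative cost.

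\begin{lemma}\label{lem:dpp}
Let $B=\Gamma\Gamma^T$ and $0<\eta<1/2$. Suppose that $\Tr\kappa(B)\le(1-\eta)b$ and $\nu b\ge2\eta^{-3}$, where $b>0$ and $\nu$ is an integer. Let $C\succeq0$ be nonzero and put $\mu=\Tr(C\kappa(B))$. If $S_1,\dots,S_\nu$ are drawn independently from $\mathrm{DPP}(\Gamma)$, then with probability at least $\eta\mu/\Tr C$,
\[
\sum_j|S_j|\le\nu b\qquad\text{and}\qquad\frac1\nu\sum_j\Tr\bigl(C\,\Pi_{\Gamma_{S_j}}\bigr)\ge(1-2\eta)\mu .
\]
\end{lemma}

\begin{proof}
Write $\Pi_S=\Pi_{\Gamma_S}$. Expansion in principal minors gives $\sum_S\det(\Gamma_S^T\Gamma_S)=\det(I+B)$. Apply this identity also to $\Gamma$ with a column $x$ appended, and subtract:
\[
\sum_S\det(\Gamma_S^T\Gamma_S)\,x^T(I-\Pi_S)x=\det(I+B+xx^T)-\det(I+B)=\det(I+B)\,x^T(I+B)^{-1}x .
\]
Thus $\E\,\Pi_S=\kappa(B)$. Replacing $\Gamma$ by $\sqrt t\,\Gamma$ with $t=1+\eta$, we find
\[
\E\,t^{|S|}=\det(I+\eta\kappa(B))\le e^{\eta(1-\eta)b},\qquad
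\E\bigl[t^{|S|}\Pi_S\bigr]=\bigl(\E\,t^{|S|}\bigr)\kappa(tB)\preceq t\,e^{\eta(1-\eta)b}\kappa(B).
\]
Let $\chi$ be the indicator of the event $\sum_j|S_j|>\nu b$. Then $\chi\le t^{\sum_j|S_j|-\nu b}$. By independence and $\log t\ge\eta-\eta^2/2$,
\[
\E\bigl[\chi\,\Pi_{S_j}\bigr]\preceq t\,e^{-\nu b\eta^2/2}\kappa(B)\preceq(1+\eta)e^{-1/\eta}\kappa(B)\preceq\eta\,\kappa(B).
\]
So the random variable $(1-\chi)\nu^{-1}\sum_j\Tr(C\Pi_{S_j})$ has mean at least $(1-\eta)\mu$. It never exceeds $\Tr C$, and hence it is at least $(1-2\eta)\mu$ with probability at least $\eta\mu/\Tr C$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $C\succeq0$ be nonzero with $\Tr(CX)\ge\Tr C/(2p)$. With probability at least $0.99$, Algorithm~\ref{alg:round} returns $V$ with at most $4K_1/\eta^3$ nonzeros in each column and with $\Tr(C\Pi_V)\ge(1-6\eta)\Tr(CX)$.
\end{lemma}

\begin{proof}
We first bound the $\ell_1$ norms of the columns $g_a$ of $G$. Put $w=\sum_{j=1}^d|X|^j\one$. Since $X\in\mathcal X$, we have $\|w\|_2\le\sum_{j=1}^dk^j\sqrt m\le2k^d\sqrt m$. Entrywise, $|G|^T\one\le|F|^T(\one+w)$. By \eqref{eq:cs} and Lemma~\ref{lem:relax},
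\[
\sum_a\|g_a\|_1^2\le2K_0\sum_i(FF^T)_{ii}(1+w_i^2)\le K_0\Bigl(4m+\frac{16k^{2d}m}{\delta}\Bigr)\le\eta mK_1 .
\]
By Lemma~\ref{lem:trunc}, $\Gamma\Gamma^T-GG^T$ is positive semidefinite with trace at most $\eta m$.

Next put $B_0=Ys_d(Y)^2$. Then
\[
GG^T-B_0=(1-3\eta)\,s_d(Y)\,(FF^T-X)\,s_d(Y)\succeq0 .
\]
By \eqref{eq:poly}, $\|s_d(Y)\|_2^2\le1/(3\eta)$, so this matrix has trace at most $4\delta m/(3\eta)\le\eta m$. For $B=\Gamma\Gamma^T$, inequalities \eqref{eq:mono} and \eqref{eq:invert} now give
\begin{equation}\label{eq:key}
\kappa(B)\succeq(1-\eta)Y\succeq(1-4\eta)X,\qquad \Tr\kappa(B)\le\Tr Y+2\eta m=(1-\eta)m .
\end{equation}

Apply Lemma~\ref{lem:dpp} with $b=m$. Here $\mu\ge(1-4\eta)\Tr(CX)\ge\Tr C/(5p)$, so each trial succeeds with probability at least $\eta/(5p)$. All trials fail with probability at most $e^{-5}<0.01$. In a successful trial, the matrix $\bar\Pi=\nu^{-1}\sum_j\Pi_{\Gamma_{S_j}}$ satisfies
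\[
0\preceq\bar\Pi\preceq I,\qquad\Tr\bar\Pi\le m,\qquad\Tr(C\bar\Pi)\ge(1-6\eta)\Tr(CX).
\]
If $\nu=1$, then $\Pi_V\succeq\bar\Pi$ and the columns of $V$ are $K_1$-sparse. If $\nu>1$, then $m<2\eta^{-3}$ and $|J|\le\nu mK_1\le4K_1/\eta^3$. In that case $\bar\Pi$ is supported on $J\times J$, and Ky Fan's maximum principle gives $\Tr(C\Pi_V)\ge\Tr(C\bar\Pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:relax} and \eqref{eq:range}, Lemma~\ref{lem:round} applies with $C=A$. It gives
\[
\Tr(A\Pi_V)\ge(1-6\eta)(1-\delta)\OPT\ge(1-\epsilon)\OPT .
\]
The sparsity is at most $K=4K_1/\eta^3=O(K_0k^{2d}\eta^{-6})$, which is $K_0\,k^{O(\epsilon^{-1}\log(2/\epsilon))}$. Since $\tau=\eta^4/8$, Lemma~\ref{lem:oracle} provides $K_0=(k/\epsilon)^{O(\epsilon^{-2}\log k)}$. The running time was bounded in Section~\ref{sec:method}.
\end{proof}

We turn to the perturbation model. For $P$ and $Q$ with $m$ orthonormal columns, recall that $\|\sin\Theta(P,Q)\|_F^2=\frac12\|PP^T-QQ^T\|_F^2$.

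\begin{corollary}\label{cor:recovery}
Let $A=\bar A+E$ with $A,\bar A\succeq0$, $\lambda_1(\bar A)=1$ and $\Delta=\lambda_m(\bar A)-\lambda_{m+1}(\bar A)>0$. Suppose that the leading $m$-dimensional invariant subspace of $\bar A$ has an orthonormal basis $P$ with $k$-sparse columns. With $K$ as in Theorem~\ref{thm:main}, let $\rho$ be the maximum of $|x^TEx|$ over $K$-sparse unit vectors. Run Algorithm~\ref{alg:relax} on $A$, and Algorithm~\ref{alg:round} with $C=X$. Then, with probability at least $0.99$,
\[
\frac1m\|\sin\Theta(P,Q)\|_F^2\le\frac{18\rho+3\epsilon}{\Delta}.
\]
\end{corollary}

\begin{proof}
Put $\Pi=PP^T$ and $e=m-\Tr(\Pi X)$. The columns of $P$ and of $F$ are $K$-sparse, so Lemma~\ref{lem:relax} gives
\[
\Tr(\bar A\Pi)-(\delta+\rho)m\le\Tr(AX)\le\Tr(AFF^T)\le\Tr(\bar AX)+4\delta m+(1+4\delta)\rho m .
\]
As in the curvature lemma of~\cite{VCLR},
\[
\Tr(\bar A(\Pi-X))=\Tr(\bar A\Pi(I-X))-\Tr(\bar A(I-\Pi)X)\ge\lambda_me-\lambda_{m+1}e .
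\]
Therefore $e\le(5\delta+3\rho)m/\Delta$.

Since $\Tr X^2\ge m^2/p$, Lemma~\ref{lem:round} applies with $C=X$. Expanding $\|X-\Pi\|_F^2\ge0$ gives $\Tr X^2\ge m-2e$, and so $m-\Tr(X\Pi_V)\le2e+6\eta m$. Every projector $\Pi'$ of rank $m$ satisfies $\|X-\Pi'\|_F^2\le2(m-\Tr(X\Pi'))$. Hence
\[
\|\sin\Theta(P,Q)\|_F^2\le\|\Pi-X\|_F^2+\|X-\Pi_V\|_F^2\le6e+12\eta m .
\]
The result follows from $\Delta\le1$ and $30\delta+12\eta\le3\epsilon$.
\end{proof}

\section{Sparse Loadings that Are Nearly Orthonormal}\label{sec:orth}
Theorem~\ref{thm:main} does not control the angles between the columns of $V$, and $\mathbf{qr}(V)$ may be dense. We now obtain a single matrix that is both sparse and nearly orthonormal. The sparsity becomes polynomial in $k$, and the running time becomes $p^{O(k)}$. For comparison, there are $\binom pk^m$ support patterns in \eqref{eq:opt}.

\begin{theorem}\label{thm:orth}
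Let $0<\xi\le\epsilon$ and $m\le\epsilon p/20$. There is a randomized algorithm with running time $p^{O(k)}\,\mathrm{poly}(1/\epsilon,\log(2/\xi))$ that with probability at least $0.99$ returns $Q\in\R^{p\times m}$ such that
\[
\|q_i\|_0\le k^{O(\epsilon^{-6}\log(2/\xi))}\log(2m),\qquad\|Q^TQ-I\|_2\le\xi,\qquad\Tr(Q^TAQ)\ge(1-\epsilon)\OPT .
\]
\end{theorem}

We need two more lemmas. The first is due to Cohen, Nelson and Woodruff.

\begin{lemma}[\cite{CNW}]\label{lem:cnw}
Suppose that $\|W\|_2\le1$ and $\|W\|_F^2\le m$, and let $\alpha\in(0,1)$. One can compute in polynomial time a diagonal matrix $\Sigma$ with $O(m/\alpha^2)$ nonzero entries such that $\|W\Sigma^2W^T-WW^T\|_2\le\alpha$.
\end{lemma}

The second is a form of entrywise sampling~\cite{AM}. Its probabilities are weighted so that rows shared by many columns do no harm.

\begin{lemma}\label{lem:entry}
Let $W\in\R^{p\times m}$ have at most $n$ nonzero rows. Suppose that $\absn W\le L$ and $\|w_j\|_1\le L$ for all $j$, where $L\ge1$, and that $v=\Tr(W^TAW)\ge\frac14\max_iA_{ii}$. Let $\zeta\in(0,1)$ and $\theta=100L\zeta^{-2}\log(4(n+m))$. In polynomial time one can draw $\hat W$ such that, with probability at least $0.9$,
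\[
\max_j\|\hat w_j\|_0\le18\theta L,\qquad\|\hat W-W\|_2\le\zeta,\qquad\Tr(\hat W^TA\hat W)\ge(1-2\zeta)v .
\]
\end{lemma}

\begin{proof}
Let $\mathcal W=\left(\begin{smallmatrix}0&|W|\\|W|^T&0\end{smallmatrix}\right)$ and $\binom ba=(I-\mathcal W/(2L))^{-1}\one$. The Neumann series shows that $a$ and $b$ are positive, and by construction $|W|a\le2Lb$ and $|W|^Tb\le2La$. Independently for each nonzero entry, set $\hat W_{ij}=W_{ij}/\pi_{ij}$ with probability
\[
\pi_{ij}=\min\bigl\{1,\ \theta|W_{ij}|(1+b_i/a_j)\bigr\},
\]
and $\hat W_{ij}=0$ otherwise. A column has at most $3\theta L$ nonzeros in expectation. By the Chernoff bound, the first assertion fails with probability at most $m2^{-18\theta L}<0.01$.

The entries of $\hat W-W$ are independent, centered and at most $1/\theta$ in absolute value. Their variances are at most $|W_{ij}|/(\theta(1+b_i/a_j))$. These variances sum to at most $L/\theta$ in each column and at most $2L/\theta$ in each row. By the matrix Bernstein inequality~\cite{Tropp},
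\[
\Pr\bigl(\|\hat W-W\|_2>\zeta\bigr)\le(n+m)\exp\Bigl(-\frac{\zeta^2/2}{2L/\theta+\zeta/(3\theta)}\Bigr)\le(n+m)e^{-\theta\zeta^2/(6L)}<0.01 .
\]

Finally, $A\succeq0$ gives $\Tr(\hat W^TA\hat W)\ge v+2\Tr(W^TA(\hat W-W))$. The last trace is centered. Since $(AW)_{ij}^2\le A_{ii}\,w_j^TAw_j$, its variance is at most
\[
\sum_{i,j}A_{ii}\,(w_j^TAw_j)\,|W_{ij}|/\theta\le4Lv^2/\theta .
\]
By Chebyshev's inequality, it is below $-\zeta v$ with probability at most $0.04$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
In this proof $\eta=\epsilon/20$, $d=\lceil\eta^{-1}\log(2/\eta)\rceil$ and $\zeta=\min\{\eta,\xi/4\}$.

\emph{Step 1: relax and reserve coordinates.} Maximize $\Tr(AX)$ subject to $X\preceq I$, $\Tr X\le m$ and $X=\sum_{|S|=k}X_S$, where each $X_S\succeq0$ is supported on $S\times S$. This semidefinite program has size $p^{O(k)}$ and value at least $\OPT$. Its solution factors as $X=F_0F_0^T$, where $F_0$ has $k$-sparse columns.

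Let $J$ be a uniformly random cyclic interval of $2m$ coordinates, and let $D$ be the diagonal projector onto its complement. Then $\E[DXD]\succeq(\E D)X(\E D)=(1-2m/p)^2X$. Trying all $p$ intervals, we find one for which $F_1=DF_0$ satisfies
\[
v_1:=\Tr(F_1^TAF_1)\ge(1-4\eta)\OPT .
\]
The coordinates in $J$ are now unused.

\emph{Step 2: reduce the number of columns.} To each column $f$ of $F_1$ append the two entries $\|f\|_2/\sqrt m$ and $(f^TAf/v_1)^{1/2}$, and divide the resulting matrix by $\sqrt3$. Lemma~\ref{lem:cnw} applies to it with $\alpha=\eta/3$. Reading off the three diagonal blocks, we see that $F_2=F_1\Sigma$ satisfies
\[
F_2F_2^T\preceq(1+\eta)I,\qquad\|F_2\|_F^2\le(1+\eta)m,\qquad\Tr(F_2^TAF_2)\ge(1-\eta)v_1 .
\]
It has $N\le c_1m/\eta^2$ nonzero columns, where $c_1\ge1$ is an absolute constant. Let $F$ consist of these columns multiplied by $\sqrt{1-5\eta}$, and put $Y=FF^T$. Then
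\[
Y\preceq(1-4\eta)I,\qquad\Tr Y\le(1-4\eta)m,\qquad\Tr(AY)\ge(1-10\eta)\OPT .
\]
If $m<4\eta^{-3}$, then $F$ has $O(k\eta^{-5})$ nonzero rows. We enlarge this set of rows to size $m$ if necessary and return $m$ leading eigenvectors of the corresponding principal submatrix of $A$. They are orthonormal and have value at least $\Tr(AY)$. From now on $m\ge4\eta^{-3}$.

\emph{Step 3: select well-conditioned columns.} Put
\[
G=s_d(Y)F,\qquad B_0=GG^T=Ys_d(Y)^2,\qquad\sigma^2=\eta^3/c_1,\qquad\Gamma=\begin{pmatrix}G\\ \sigma I_N\end{pmatrix}.
\]
By \eqref{eq:mono} and \eqref{eq:invert},
\[
\Tr\kappa(\Gamma\Gamma^T)=\Tr\kappa(G^TG+\sigma^2I)\le\Tr Y+\sigma^2N\le(1-3\eta)m .
\]
The upper left $p\times p$ block of $\kappa(\Gamma\Gamma^T)=\Gamma(I+\Gamma^T\Gamma)^{-1}\Gamma^T$ is
\[
B_0\bigl((1+\sigma^2)I+B_0\bigr)^{-1}\succeq\frac{\kappa(B_0)}{1+\sigma^2}\succeq(1-2\eta)Y .
\]
Apply Lemma~\ref{lem:dpp} with $\nu=1$, $b=(1-\eta)m$ and $C=A\oplus0$. By \eqref{eq:range}, $O(p/\eta)$ trials produce, with probability at least $0.999$, a set $S$ with
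\[
|S|\le(1-\eta)m,\qquad\Tr(C\,\Pi_{\Gamma_S})\ge(1-14\eta)\OPT .
\]

\emph{Step 4: orthogonalize by a polynomial.} The matrix $H=\Gamma_S^T\Gamma_S$ has its spectrum in $[\sigma^2,1/\eta]$, because $\|B_0\|_2\le1/(4\eta)$. Put
\[
d'=\lceil(\eta\sigma^2)^{-1}\log(2/\zeta)\rceil,\qquad U_0=\sqrt\eta\;\Gamma_S\,s_{d'}(I-\eta H).
\]
By \eqref{eq:poly}, $(1-\zeta)I\preceq U_0^TU_0\preceq I$, and hence $U_0U_0^T\succeq(1-\zeta)\Pi_{\Gamma_S}$.

The first $p$ rows of $U_0$ vanish wherever those of $F$ do, and in particular on $J$. At most $m$ of the last $N$ rows are nonzero. Move these rows into one half of $J$, all multiplied by a common sign, to obtain $U\in\R^{p\times|S|}$ with $U^TU=U_0^TU_0$. Choose the sign so that the cross term in $\Tr(U^TAU)$ is nonnegative. Then
\[
\Tr(U^TAU)\ge\Tr(U_0^TCU_0)\ge(1-15\eta)\OPT .
\]
By \eqref{eq:cs}, $\absn F\le\sqrt k$. The coefficients of $s_d$ and $s_{d'}$ lie in $[0,1]$, so submultiplicativity gives $\absn{\Gamma_S}\le k^{O(d)}$ and then $\absn U\le L_0$ for some $L_0=k^{O(dd')}$. The matrix $U$ has at most $n_0=Nk+m$ nonzero rows. Consequently $\sum_j\|u_j\|_1^2\le L_0^2n_0$.

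\emph{Step 5: equalize the columns.} The last bound controls the $\ell_1$ norms only on average. Put $L_1^2=L_0^2n_0/(\eta m)$ and $r_j=\lceil\|u_j\|_1^2/L_1^2\rceil\ge1$. Then $\sum_jr_j\le|S|+\eta m\le m$. Let $O\in\R^{|S|\times m}$ have rows with disjoint supports, row $j$ having $r_j$ entries equal to $r_j^{-1/2}$. Thus $OO^T=I$. Let $I_J'\in\R^{p\times m}$ hold the coordinate vectors of the unused half of $J$, and set
\[
W=UO+I_J'(I_m-O^TO).
\]
Since $U^TI_J'=0$ and $O(I_m-O^TO)=0$,
\[
W^TW-I=O^T(U^TU-I)O,\qquad WW^T\succeq UU^T .
\]
So $\|W^TW-I\|_2\le\zeta$, $\|W\|_2\le1$ and $\Tr(W^TAW)\ge(1-15\eta)\OPT\ge\OPT/4$. Both $\absn W$ and the $\ell_1$ norm of every column of $W$ are at most $L=L_1+2=k^{O(dd')}$.

\emph{Step 6: truncate.} Apply Lemma~\ref{lem:entry} with $n=n_0+m$. Its conclusions can be checked, so three draws give a matrix $Q=\hat W$ that satisfies them with probability at least $0.999$. Then
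\[
\|Q^TQ-I\|_2\le3\zeta+\zeta^2\le\xi,\qquad\Tr(Q^TAQ)\ge(1-17\eta)\OPT\ge(1-\epsilon)\OPT .
\]
Each column of $Q$ has $k^{O(dd')}\log(2m)$ nonzeros, and $dd'=O(\epsilon^{-6}\log(2/\xi))$.
\end{proof}

\section{Relations to Existing Algorithms}\label{sec:relations}
For $m=1$, Theorem~\ref{thm:main} adds nothing to the result of~\cite{IP}. Its content is that the bound $k^{O(\log k)}$ at fixed accuracy persists for every $m$. Since the single-vector solver is used as a black box, a polynomial-time oracle with $K_0=k^{O(1)}$ at each fixed accuracy would immediately give polynomial sparsity for every $m$. The solver is never applied to a deflated matrix, so the barrier of~\cite{KSTZ} does not arise. Randomized rounding was used for a single sparse component in~\cite{FKKD}.

The recovery theorem for the truncated power method~\cite{YZ} requires an initial vector that is sufficiently correlated with the target. The perturbation term in the block analysis of~\cite{LA} likewise grows without bound as the largest principal angle approaches $\pi/2$. Corollary~\ref{cor:recovery} needs no initial guess. It also needs no gaps among $\lambda_1,\dots,\lambda_m$, and the sparse basis $P$ need not consist of eigenvectors. The noise level $\rho$ is at most the quantity $\rho(E,K)=\lambda_{\max}(E^TE,K)^{1/2}$ of~\cite{LA}, at a level $K$ that does not grow with $m$. In exchange, $K$ is much larger than $k$, and the angle is bounded by a square root of the noise level.

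The schemes of~\cite{APKD,DZ} keep the original sparsity and exact orthogonality, but their running times are polynomial only for fixed rank and fixed $m$. Theorems~\ref{thm:main} and~\ref{thm:orth} remove both restrictions by relaxing the constraints in the two ways proposed in~\cite{LA}.

\section{Conclusions}
We have shown that the variance explained by the best $m$ orthonormal $k$-sparse vectors can be matched up to a factor $1-\epsilon$ in polynomial time, with a sparsity that depends only on $k$ and $\epsilon$. The main step is \eqref{eq:key}. Unbiased truncation cannot decrease the expected projector of a determinantal sample, so its only cost is a small increase in the number of selected columns.

These are worst-case results with large exponents, and we make no claim about practical performance. Neither theorem provides exact sparsity and exact orthogonality in the same matrix for general $m$. It remains open whether polynomial sparsity is attainable in polynomial time, a question that Theorem~\ref{thm:main} reduces to the case $m=1$. It is also open whether the near-orthogonality of Theorem~\ref{thm:orth} can be obtained in time polynomial in both $p$ and $k$ with quasi-polynomial sparsity.

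\section*{Appendix}
We prove Lemma~\ref{lem:oracle}. The algorithm is that of~\cite{IP}, and we analyze it with Chebyshev polynomials.

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Put $r=\lceil16k^2/\tau^2\rceil$ and $\ell=\lceil\tau^{-1/2}\log_2(4k)\rceil$. Let $\mathcal N(i)$ index the $r$ entries of largest absolute value in column $i$ of $M$, or all entries if $p\le r$. Let $J_i$ be the set of indices reachable from $i$ by at most $\ell$ steps, where a step goes from $j$ to an element of $\mathcal N(j)$. Then $|J_i|\le K_0:=(r+1)^\ell$. The oracle computes a leading eigenvector of each principal submatrix $M_{J_iJ_i}$ and returns the best.

We may assume $M\ne0$ and scale so that $\lambda_{\max}(M,k)=1$. Suppose, for a contradiction, that $\|M_{J_iJ_i}\|_2<1-\tau$ for all $i$. Then $\sum_{j\in\mathcal N(i)}M_{ji}^2<1$, so $|M_{ji}|\le r^{-1/2}$ whenever $j\notin\mathcal N(i)$.

Let $S$ be the support of an optimal $k$-sparse vector. Obtain the symmetric matrix $W$ from $M_{SS}$ by setting to zero all entries of absolute value at most $r^{-1/2}$. This changes every principal submatrix by at most $kr^{-1/2}\le\tau/4$ in spectral norm. With $\beta=1-3\tau/4$, it follows that $\lambda_{\max}(W/\beta)\ge1+\tau/2$, while the principal submatrix of $W/\beta$ on $S\cap J_i$ has norm at most $1$ for every $i\in S$.

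Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$. Since $W_{ji}\ne0$ implies $j\in\mathcal N(i)$, the vector $T_\ell(W/\beta)e_i$ is unchanged when $W$ is replaced by its principal submatrix on $S\cap J_i$. Its norm is therefore at most $1$, and so $\|T_\ell(W/\beta)\|_F\le\sqrt k$. On the other hand,
\[
\|T_\ell(W/\beta)\|_2\ge T_\ell(1+\tau/2)\ge\tfrac12(1+\sqrt\tau)^\ell\ge2^{\ell\sqrt\tau-1}\ge2k,
\]
which is a contradiction.
\end{proof}

\end{document}
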